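# Disagreement across Ties under the Undirected Friedkin–Johnsen Model: The Hadwiger Number and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Friedkin–Johnsen (FJ) model, an opinion cluster is a group whose final opinions agree for all initial opinions. Exact clusters disappear once every agent is stubborn. We therefore study agreement up to $\varepsilon$, for all initial opinions in $[-1,1]$, on connected undirected networks with arbitrary symmetric weights and arbitrary stubbornness. Let $h$ be the least integer such that the network has no $K_h$ minor, and let $\bar\beta$ be the degree-weighted mean stubbornness. We prove that cutting a fraction $O(h^2\varepsilon^{-1}\log^5(h/\varepsilon)\sqrt{\bar\beta})$ of the edge weight splits the network into such approximate clusters. For fixed $h$ and $\varepsilon\le1/2$, the order $\sqrt{\bar\beta}$ is optimal. We also consider the weight of the ties whose ends can differ by more than $\varepsilon$, divided by the total stubbornness. For fixed $\varepsilon\le1/2$, its supremum over weights and stubbornness is $\Theta(\log h)$ on every such network. Hence this ratio is bounded on a family of networks exactly when the family excludes a minor.

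## I. Introduction

People who talk to each other tend to agree on many topics, even when society as a whole does not. The FJ model [1] explains persistent disagreement by letting each agent keep some attachment to its initial opinion. A basic question is how much local agreement the topology alone guarantees in this model, since the weights and the stubbornness are rarely known.

Yao et al. [2] obtained opinion clusters under restrictions on the cycles of the network. Shrinate and Tripathy [3] removed these restrictions. They showed that a Locally Topologically Persuasive (LTP) agent, through which all influence on a group passes, forms a cluster with that group for all weights and stubbornness values. This requires a bottleneck consisting of one agent, and the persuaded agents must be non-stubborn.

Approximate agreement has been obtained from mixing-time assumptions [4], which depend on the weights. Disagreement across ties has been studied for one vector of initial opinions, given [5] or chosen adversarially [6]. Clustering in the sense of [3] asks for more, because one partition must serve all initial opinions. This amounts to comparing random walks from different agents in total variation. The standard tool is the entropy method [7], whose bounds depend on volume growth or on $\log n$ (see Remark 1). Recurrence theorems for limits of planar graphs are free of $n$, but need degree assumptions [8], [9] and fail for general weights even on trees [10].

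We give bounds that need no assumption on size, degrees, growth or mixing. For connected networks with symmetric weights, our contributions are as follows:

- If a fixed minor is excluded, the agents split into approximate clusters whose boundaries carry a fraction $O_\varepsilon(\sqrt{\bar\beta})$ of the edge weight. The dependence on $\bar\beta$ is optimal, and that on $\varepsilon$ is optimal up to logarithms.
- For every topology and fixed $\varepsilon\le1/2$, we determine up to constants the worst-case weight of ties that can disagree, per unit of stubbornness. It is the logarithm of the Hadwiger number.
- Excluding a minor is necessary and sufficient for that ratio to stay bounded. We also show that symmetry of the weights cannot be dropped.

Sec. II contains preliminaries and Sec. III defines the problem. Sec. IV relates final opinions to stopped walks. Sec. V states the results, and Sec. VI concludes. The main proofs are in the Appendix.

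## II. Notations and Preliminaries

### A. Notations

The norm $\|\cdot\|$ is the $\ell^1$ norm on $\mathbb R^n$, and $\mathbf e_p$ is the $p$th unit vector. Inequalities, positive parts $(\cdot)_+$ and minima $\wedge$ of vectors are entrywise. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

### B. Graph Preliminaries

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected simple undirected graph on $n\ge2$ agents. Each edge, or *tie*, $e=pq$ has a weight $c_e=c_{pq}=c_{qp}>0$. We write $c(\mathcal F)$ for the total weight of $\mathcal F\subseteq\mathcal E$, and $d_p=\sum_qc_{pq}$. The Laplacian acts on scalar or vector functions by
$$Lf(p)=\sum_qc_{pq}\big(f(p)-f(q)\big).$$

A $K_t$ *minor* consists of $t$ disjoint connected sets of nodes that are pairwise adjacent. Let $h\ge3$ be the least integer such that $\mathcal G$ has no $K_h$ minor. Thus $h-1$ is the *Hadwiger number*, and planar graphs have $h\le5$.

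### C. Graph decompositions

In this subsection the edges have positive lengths, unrelated to the weights. Distances and diameters are measured in $\mathcal G$.

**Lemma 1** (Conroy and Filtser [11, Theorem 2]). *For each $\Delta>0$ there is a random partition of $\mathcal V$ into sets of diameter at most $\Delta$ such that each closed ball of radius $t$ is split with probability at most $C_0(t/\Delta)\log h$. Here $C_0$ is absolute.*

In an ordered partition $P_1,\dots,P_m$ of $\mathcal V$, the part $P_i$ is *weakly $R$-reachable* from $P_j$ if some path of length at most $R$ from $P_j$ to $P_i$ avoids $P_1,\dots,P_{i-1}$.

**Lemma 2** (Bourneuf and Pilipczuk [12, Theorem 1.7], based on [13]). *There is an ordered partition into sets of diameter at most $1/4$ such that, for every integer $R\ge1$, the number of parts weakly $R$-reachable from any one part is at most*
$$\binom{h-2+32hR}{h-1}(12+32R)(h-1)\le(400R)^h .$$

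The next lemma is the standard cop decomposition [14], [15].

**Lemma 3.** *The nodes can be ordered as $z_1,\dots,z_n$ so that the following holds for each $j$. Let $\mathcal D_j$ be the component of $\mathcal G-\{z_1,\dots,z_{j-1}\}$ containing $z_j$. Its outside neighbours lie on at most $h^2$ paths, each of which is a shortest path in an induced subgraph containing $\mathcal D_j$.*

*Proof.* We remove connected sets one at a time. Choose a node in a component $\mathcal D$ of the remaining graph. For each earlier set adjacent to $\mathcal D$, take a shortest path in $\mathcal G[\mathcal D]$ from this node to a neighbour of that set. The next set consists of the node and these paths.

By induction, the removed sets adjacent to a remaining component are pairwise adjacent. Hence there are at most $h-2$ of them, and each set is a union of at most $h-2$ paths. List the nodes in order of removal. If $z_j$ is in the set removed from $\mathcal D$, then $\mathcal D_j\subseteq\mathcal D$. The outside neighbours of $\mathcal D_j$ lie in that set or in earlier sets adjacent to $\mathcal D$. All these sets were removed from components containing $\mathcal D$. ∎

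## III. FJ model and disagreement across ties

Let $W=[c_{pq}/d_p]$ and $\beta=\operatorname{diag}(\beta_1,\dots,\beta_n)$, where the $\beta_p\in[0,1]$ are not all zero. The FJ model is
$$\mathbf x(t+1)=(I-\beta)W\mathbf x(t)+\beta\mathbf x(0).\tag{1}$$
The opinions converge to $x_p^*=\langle\pi(p),\mathbf x(0)\rangle$, where the probability vector $\pi(p)$ is row $p$ of $(I-(I-\beta)W)^{-1}\beta$. If all agents are stubborn, this matrix is invertible, so no two agents agree for all initial opinions.

The *total* and *mean stubbornness* are
$$B=\sum_pd_p\beta_p,\qquad \bar\beta=\frac{B}{2c(\mathcal E)}.$$

**Definition 1.** The **gap** between agents $p$ and $q$ is
$$g(p,q)=\max_{\mathbf x(0)\in[-1,1]^n}|x_p^*-x_q^*|=\|\pi(p)-\pi(q)\|.$$
An **$\varepsilon$-opinion cluster** is a connected set of agents whose pairwise gaps are at most $\varepsilon$. The set of ties with gap greater than $\varepsilon$ is denoted by $\mathcal E_\varepsilon$.

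**Example 1.** Take a cycle with unit weights and all $\beta_p=b$, where $\sqrt b\le\varepsilon\le1/2$. For large $n$, choose $\theta\in(2\pi/n)\mathbb Z$ in $[\sqrt b/2,\sqrt b]$. The model multiplies the initial opinions $\cos(\theta p+\phi)$ by
$$\frac{b}{1-(1-b)\cos\theta}\ge\frac23 .$$
Optimising over $\phi$ gives $g(p,p+i)\ge\frac43|\sin(\theta i/2)|$. So every tie has gap at least $\sqrt b/5$, and an $\varepsilon$-opinion cluster has at most $\lceil3\varepsilon/\theta\rceil\le7\varepsilon/\sqrt b$ agents. Every partition into such clusters cuts at least a fraction $\sqrt b/(7\varepsilon)$ of the ties.

We will show that, up to logarithms of $1/\varepsilon$, no weighted network excluding a fixed minor is worse than this cycle.

## IV. The relation of the final opinions with stopped walks

Let $k\in\mathbb R^n$ be non-negative and non-zero. Put $\kappa=\sum_pk_p$ and $M=L+\operatorname{diag}(k)$. The *stopped walk* at $p$ moves to $q$ with probability $c_{pq}/(d_p+k_p)$, and otherwise stops. Starting from $p$, the law of its last node is $\mu(p)$, where
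$$\mu_v(p)=M^{-1}(p,v)k_v .$$

**Lemma 4.** *Suppose $f:\mathcal V\to\mathbb R^n$ satisfies $\|f(p)\|\le1$ and $\|Lf(p)\|\le k_p$ for all $p$. Then $\|f(p)-f(q)\|\le2\|\mu(p)-\mu(q)\|$ for all $p,q$.*

*Proof.* Write $Mf(v)=k_vy_v$ with $\|y_v\|\le2$. Then $f(p)=\sum_v\mu_v(p)y_v$. ∎

By (1), $L\pi(p)=d_p\beta_p\big(\mathbf e_p-\sum_qW_{pq}\pi(q)\big)$. Hence the choice $k_p=2d_p\beta_p$ gives
$$g(p,q)\le2\|\mu(p)-\mu(q)\|,\qquad\kappa=2B.\tag{2}$$

**Remark 1.** Pinsker's inequality and summation by parts give the usual entropy bound
$$\sum_{pq\in\mathcal E}c_{pq}\|\mu(p)-\mu(q)\|^2\le\sum_p\langle L\mu(p),\log\mu(p)\rangle\le\kappa\log n,$$
where coordinates with $k_v=0$ are omitted. Thus $c(\mathcal E_\varepsilon)\lesssim\varepsilon^{-2}B\log n$. Our task is to remove the dependence on $n$.

To do so, we split the walks according to the sets they visit. This is a probabilistic form of the Kron reduction used in [3]. Successive Schur complements were used for $\ell^1$ estimates of electrical flows in [16].

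Let $U_0\subseteq\dots\subseteq U_m=\mathcal V$. Entry $v$ of the vector $R_j(p)$ is the probability that the walk from $p$ stops at $v$ without visiting $U_j$. The starting node counts as visited. Put
$$S_j=\|R_j\|,\qquad F_j=S_{j-1}-S_j\ge0 .$$
Then $S_m=0$ and $\sum_jF_j=S_0\le1$.

**Lemma 5.**

(a) *If $p\notin U_j$, then $MR_j(p)=k_p\mathbf e_p$. If $p\in U_j$, then $R_j(p)=0$ and $MR_j(p)\le0$.*

(b) $S_0^TLS_0\le\kappa$ *and* $\sum_jF_j^TLF_j\le\kappa$.

*Proof.* Part (a) follows by conditioning on the first step. Since $M\mathbb 1=k$, it shows that $M(\mathbb 1-S_j)$ vanishes outside $U_j$. So $S_j$ is the $M$-orthogonal projection of $\mathbb 1$ onto the vectors vanishing on $U_j$. These subspaces are nested, and hence
$$\sum_jF_j^TMF_j=S_0^TMS_0\le\mathbb 1^TM\mathbb 1=\kappa.\qquad∎$$

**Definition 2.** An **$\varepsilon$-gauge** for $f:\mathcal V\to\mathbb R^n$ is a choice of edge lengths $\ell_e\ge0$ such that every path whose ends satisfy $\|f(p)-f(q)\|>\varepsilon$ has length at least $1$. Its **cost** is $\sum_ec_e\ell_e^2$.

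The least cost is the discrete modulus of this family of paths [17]. The sum of an $\varepsilon$-gauge for $f$ and an $\varepsilon'$-gauge for $\tilde f$ is an $(\varepsilon+\varepsilon')$-gauge for $f+\tilde f$.

For the fixed graph $\mathcal G$, let $\Lambda(\varepsilon)$ be the supremum, over all $c$ and $k$, of the least cost of an $\varepsilon$-gauge for $\mu$ divided by $\kappa$. The gauge $\ell_{pq}=\|\mu(p)-\mu(q)\|/\varepsilon$ costs at most $n\varepsilon^{-2}\sum_v\mu_v^TM\mu_v\le n\varepsilon^{-2}\kappa$. Therefore
$$A=\max\Big\{1,\ \sup_{0<\varepsilon\le1}\varepsilon^3\Lambda(\varepsilon)\Big\}\tag{3}$$
is finite. The main step of the proof bounds $A$ by a power of its own logarithm.

## V. Topology-based bounds on disagreement

**Theorem 1.** *Consider the FJ model (1) on a connected undirected graph with any symmetric weights and any non-zero stubbornness. For each $\varepsilon\in(0,1]$ there is a random partition of the agents into $\varepsilon$-opinion clusters such that*
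$$\sum_{e\in\mathcal E}c_e\Pr(e\text{ is cut})^2\le Ch^4\varepsilon^{-2}\log^{10}(h/\varepsilon)\,B.\tag{4}$$
*In particular, some partition into $\varepsilon$-opinion clusters cuts at most a fraction*
$$Ch^2\varepsilon^{-1}\log^5(h/\varepsilon)\sqrt{\bar\beta}\tag{5}$$
*of the total edge weight.*

The partition may depend on the weights and the stubbornness, but not on the initial opinions. Every such partition must cut the ties in $\mathcal E_\varepsilon$. For these ties we obtain the exact order of the dependence on the topology.

**Theorem 2.** *Consider the FJ model (1) on any connected undirected graph $\mathcal G$.*

(i) *For all symmetric weights, all non-zero stubbornness and all $\varepsilon\in(0,1]$,*
$$c(\mathcal E_\varepsilon)\le C\varepsilon^{-4}\log(h/\varepsilon)\,B .$$

(ii) *There are positive symmetric weights and a non-zero stubbornness on $\mathcal G$ with*
$$c(\mathcal E_{1/2})\ge\tfrac12\lfloor\log_2(h-1)\rfloor\,B .$$

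*Thus, for fixed $\varepsilon\le1/2$, the supremum of $c(\mathcal E_\varepsilon)/B$ is $\Theta(\log h)$.*

The proofs of both theorems are given in the Appendix.

**Corollary 1.** *For a family of connected undirected graphs, the following are equivalent. The constants are uniform over the family, the weights and the stubbornness.*

(a) *The family excludes some complete graph as a minor.*

(b) *For every $\varepsilon\in(0,1]$, there are random partitions into $\varepsilon$-opinion clusters with $\sum_ec_e\Pr(e\text{ is cut})^2=O_\varepsilon(B)$.*

(c) *For some $\varepsilon\in(0,1/2]$, $c(\mathcal E_\varepsilon)=O(B)$.*

*Proof.* Theorem 1 gives (a)⇒(b). Ties in $\mathcal E_\varepsilon$ are always cut, so (b)⇒(c). Theorem 2(ii) gives (c)⇒(a). ∎

**Corollary 2.** *Under the assumptions of Theorem 1,*
$$\frac1{c(\mathcal E)}\sum_{pq\in\mathcal E}c_{pq}\,g(p,q)^2\le Ch^4\,\bar\beta\log^{11}(h/\bar\beta).$$

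*Proof.* Gaps of at most $\sqrt{\bar\beta}$ contribute at most $\bar\beta$. Gaps in $(\varepsilon,2\varepsilon]$ contribute at most $4\varepsilon^2c(\mathcal E_\varepsilon)/c(\mathcal E)$. Bound $c(\mathcal E_\varepsilon)$ by (4), and sum over the powers of two $\varepsilon\in[\sqrt{\bar\beta}/2,1]$. ∎

**Remark 2.** An LTP agent carries all the influence on the group it persuades. In our proofs, a bounded number of nearly unanimous groups carry most of the influence (Lemma 7). For uniform stubbornness, $\pi(p)$ is the personalised PageRank vector of $p$, so Corollary 2 also bounds the distance between the PageRank vectors of neighbours.

Unlike [3], we assume symmetric weights. The next example shows that the bounds fail for planar digraphs, even weight-balanced ones.

**Example 2.** In a complete binary tree of depth $m$, let each internal agent at depth $i$ listen to each child with weight $2^{-i-1}$. Let each leaf listen to the root with weight $2^{-m}$. Each of the $m+1$ layers of arcs has weight $1$. Set all $\beta_p=b$.

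Let $p$ have depth $i$ with $(1-b)^{m-i}\le1/8$, and let $q$ be a child of $p$. Walks from $p$ or $q$ use an arc to the root with probability at most $1/8$. So the subtree of $q$ has mass at least $7/8$ under $\pi(q)$ and at most $5/8$ under $\pi(p)$. Hence $g(p,q)\ge1/2$. For any fixed $b>0$, such ties carry a fraction of the weight tending to $1$ as $m\to\infty$.

## VI. Conclusions

On undirected networks, weak stubbornness and an excluded minor force approximate agreement across most of the tie weight, for all initial opinions at once. The cluster boundaries obey a square-root law in the mean stubbornness. For a fixed tolerance of at most $1/2$, the worst-case weight of disagreeing ties per unit of stubbornness has the order of the logarithm of the Hadwiger number.

Two questions remain open. We do not know whether the logarithms of $1/\varepsilon$ in (4) are needed. We also do not know whether $h^4$ in (4) can be replaced by a power of $\log h$.

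## VII. Appendix

Fix $c$, $k$ and $\varepsilon\in(0,1/43]$, and put $T=hA/\varepsilon$. By (3), $\mu$ has an $\varepsilon$-gauge $\ell$ with values in $(0,1]$ and cost at most $2A\varepsilon^{-3}\kappa$. To obtain it, increase an optimal gauge slightly and truncate it at $1$. Lengths and distances now refer to $\ell$, so
$$\operatorname{dist}(p,q)<1\ \Longrightarrow\ \|\mu(p)-\mu(q)\|\le\varepsilon.\tag{6}$$

### A. Short walks

A *stride* of a walk is a subwalk whose ends are more than $1/4$ apart. Let $\sigma$ be the largest number of strides that share no time step. Reversal preserves $\sigma$, and passing to a subwalk does not increase it. Appending a step raises it by at most $1$. A concatenation of two walks has $\sigma\le\sigma_1+\sigma_2+1$.

We use the following *shortening*. A walk with $\sigma\le r$ can be replaced by a walk with the same ends and length at most $2r+1$, all of whose nodes are within $1/4$ of the original walk. To see this, cut the walk each time it first gets more than $1/4$ from the previous cut point, starting from its first node. There are at most $r$ cuts. Keep the edge leading to each cut and replace the remaining pieces by shortest paths.

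**Lemma 6.** *There are a set $Z\subseteq\mathcal V$ and an integer $1\le r\lesssim T^8$ with the following properties. Put $N=(4000r)^h$ and $\delta=\varepsilon/(36N)$. Let $u_v(p)$ be the probability that the walk from $p$ avoids $Z$ and stops at $v$.*

(a) *From any node, the probability of avoiding $Z$ and having $\sigma>r$ is at most $\delta$.*

(b) *The function $\mu-u$ has a $2\varepsilon$-gauge of cost at most $2\kappa$.*

*Proof.* We count strides with random partitions, an idea from work on Markov type [18]. Since $M^{-1}k=\mathbb 1$, the expected number of steps from $p$ to $q$ under the measure $\sum_vk_v\Pr_v$ is $c_{pq}$.

For $f:\mathcal V\to[0,1]$, call a step a *crossing* if it starts in $\{f=1\}$ and the walk then reaches $\{f=0\}$ before returning to $\{f=1\}$. Under the same measure, the expected number of crossings is
$$\sum_{p:f(p)=1}\sum_qc_{pq}\Pr{}_q\big(\text{reach }\{f=0\}\text{ before }\{f=1\}\big).$$
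Removing the stopping can only increase this sum, and turns it into the effective conductance between the two sets. By Dirichlet's principle [19, Ch. 2], the sum is at most $f^TLf$.

Apply Lemma 1 with $\Delta=1/4$ and $t=1/(8C_0\log h)$. For each part $\Pi$, let
$$f_\Pi=\min\{1,\operatorname{dist}(\cdot,\mathcal V\setminus\Pi)/t\}.$$
An edge meets at most two parts, so $\sum_\Pi f_\Pi^TLf_\Pi\le2t^{-2}\sum_ec_e\ell_e^2$. With probability at least $1/2$, the ball of radius $t$ around the start of a given stride is not split. The stride then contains a crossing of some $f_\Pi$. Hence
$$\sum_vk_v\mathbb E_v\sigma\lesssim A\varepsilon^{-3}\kappa\log^2h.$$

Let $r_0=\lceil CT^6\rceil$ and $Z=\{p:\mathbb E_p\sigma>r_0\}$. For large enough $C$, the strong Markov property gives
$$\kappa_Z:=\sum_vk_v\Pr{}_v(\text{visit }Z)\le r_0^{-1}\sum_vk_v\mathbb E_v\sigma\le\varepsilon^3\kappa/A .$$
Put $w=\mu-u\ge0$. By Lemma 5(a), $Mw\ge0$, so
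$$\sum_p\|Mw(p)\|=\sum_pk_p\|w(p)\|=\kappa_Z .$$
Thus $\sum_p\|Lw(p)\|\le2\kappa_Z$. If $Lw=0$, then $w$ is constant and (b) is trivial. Otherwise apply Lemma 4 with $\|Lw(p)\|$ in place of $k_p$. This gives a $2\varepsilon$-gauge for $w$ of cost at most $2\kappa_Z\Lambda(\varepsilon)\le2\kappa$, proving (b).

From a node outside $Z$, Markov's inequality gives $\Pr(\sigma\ge2r_0)\le1/2$. Restarting the walk when its count reaches $2r_0$ gives, by induction,
$$\Pr{}_p\big(\text{avoid }Z,\ \sigma\ge i(2r_0+1)\big)\le2^{-i}.$$
Take $r=i(2r_0+1)$ with $i=\lceil C'T^2\rceil$. Since $\log(1/\delta)\lesssim T\log(iT)$, a large absolute $C'$ ensures $2^{-i}\le\delta$. This proves (a). ∎

A walk is *short* if $\sigma\le r$. We put $\lambda=\log(1/\delta)$, so $1\le\lambda\lesssim h\log T$.

### B. Reference vectors

Given an ordered partition $P_1,\dots,P_m$, the *rank* of $p$ is the least $j$ with $\operatorname{dist}(p,P_j)\le1/4$. Apply Lemma 5 to
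$$U_j=Z\cup\{p:\operatorname{rank}(p)\le j\}.$$
Then $R_0=u$, and $F_j(p)$ is the probability that the walk avoids $Z$ and its least rank is $j$. Put $H_j=u-R_j$, so that $0\le H_j\le u$.

Let $J(p)$ be the set of least ranks of short walks from $p$. By Lemma 6(a),
$$\sum_{j\notin J(p)}F_j(p)\le\delta.\tag{7}$$

**Lemma 7.** *For each of the two ordered partitions below, there are vectors $\nu_j\ge0$ such that*
$$\|(H_j(q)-\nu_j)_+\|\le2\varepsilon\tag{8}$$
*whenever $j\in J(p)$ and $q$ is equal or adjacent to $p$.*

(a) *For the partition of Lemma 2, $\|\nu_j\|\le N$ and $|J(p)|\le N$.*

(b) *For the partition $P_j=\{z_j\}$ of Lemma 3, $\|\nu_j\|\le N':=82h^2r$.*

*Proof.* Fix $j$. Let $Q_j$ be the set of nodes that occur as the first node of rank at most $j$ on a short walk from some $q$ as in (8). Suppose $Q_j$ is covered by $N_*$ sets of diameter less than $1$. Choose one node in each set, and let $\nu_j$ be the sum of their vectors $\mu$. Then $\|\nu_j\|\le N_*$.

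Walks that are not short contribute mass at most $\delta$ to $H_j(q)$. By the strong Markov property, the contribution of the others is at most $\sum_{z\in Q_j}\omega_z\mu(z)$, with $\omega_z\ge0$ and $\sum_z\omega_z\le1$. Replace each $z$ by the chosen node of a set containing it. By (6), this changes the sum by at most $\varepsilon$ in norm, and the result is at most $\nu_j$. So (8) holds, and it remains to cover $Q_j$.

Let $z\in Q_j$ have rank less than $j$. We claim that there is a *link*: a walk of length at most $9r$ from $P_j$ to $z$ that avoids $P_1,\dots,P_{j-1}$, except possibly at $z$.

Take a short walk from $p$ with least rank $j$, and a node $y$ of rank $j$ on it. Go from $P_j$ to $y$ by a shortest path, follow that walk backwards to $p$, step to $q$, and follow the walk from $q$ to $z$. Shorten the two walks, keeping the final edge into $z$. Every node except $z$ is now within $1/4$ of a node of rank at least $j$, and so lies in no earlier part. The length is at most $1/4+2(2r+1)+2\le9r$.

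(a) If $z$ has rank $i<j$, extend its link by a shortest path to $P_i$. This shows that $P_i$ is weakly $10r$-reachable from $P_j$. The same holds trivially for $i=j$. So at most $N$ ranks occur in $Q_j$, and nodes of equal rank are within $3/4$ of each other. Similarly, if $j\in J(p)$, shortening shows that $P_j$ is weakly $10r$-reachable from the part containing $p$. Hence $|J(p)|\le N$.

(b) Extend the link by a shortest path from $z$ to $\{z_1,\dots,z_{j-1}\}$, ending at a node $z'$. Then $\operatorname{dist}(z,z')\le1/4$. The extended walk has length at most $10r$ and lies in $\mathcal D_j$ except for $z'$. Thus $z'$ is on one of the $h^2$ paths of Lemma 3.

By the shortest-path property, two such nodes on one path are within $20r$ along it. So those on one path are covered by $80r+1$ sets of diameter at most $1/4$. The $1/4$-neighbourhoods of all these sets and of $z_j$ cover $Q_j$. There are at most $N'$ of them, each of diameter at most $3/4$. ∎

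### C. Cutoff functions

In this subsection and the next, we use the partition of Lemma 7(a). Identify each edge with $[0,1]$ and extend $u,H_j,S_j,F_j$ linearly. A prime on a function denotes its derivative along an edge, and $\int f$ means $\sum_ec_e\int_0^1f$. If $f$ is linear on edges and $\phi$ is Lipschitz, then
$$\int f'\phi'=\sum_pLf(p)\,\phi(p).\tag{9}$$

**Lemma 8.** *For each $s\in[\varepsilon,1]$ there are finitely many Lipschitz functions $\psi_\alpha\ge0$ and vectors $\nu^\alpha\ge0$ such that $\sum_\alpha\psi_\alpha^2=1$, $\|\nu^\alpha\|\le2N$,*
$$\sum_\alpha\int(\psi_\alpha')^2\lesssim\lambda^2\kappa/s^2,\tag{10}$$
*and, at every point where $\psi_\alpha>0$,*
$$\sum_{v:\,u_v\ge\nu^\alpha_v}u_v\le10s.\tag{11}$$

*Proof.* We first show that
$$\sum_j\int F_j(S_j')^2\,\mathbf 1_{S_j<3s}\le3s\kappa.\tag{12}$$
Let $\phi(y)=\min\{y,3s\}$ and $\Phi(y)=\int_0^y\phi\le3sy$. The $j$th integrand equals $S_j'(F_j\phi(S_j))'-F_j'(\Phi(S_j))'$. We apply (9) to both terms. Both test functions vanish on $U_j$. Outside $U_j$, we have $LS_j=k(1-S_j)$ and $LF_j=-kF_j$. So the integral equals
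$$\sum_pk_pF_j(p)\big[(1-S_j)\phi(S_j)+\Phi(S_j)\big](p)\le3s\sum_pk_pF_j(p).$$
Summing over $j$ gives (12).

*Construction.* Let $\zeta(y)=\min\{1,(3-y)_+\}$ and $\chi_j=\min\{S_j/s,\zeta(S_j/s)\}$. Define $a_0=\zeta(S_0/s)$ and, for $j\ge1$,
$$a_j=s^{-1/2}\big(\sqrt{F_j}-\sqrt\delta\big)_+\chi_j,\qquad b_j=\min\{1,(F_j-\delta)_+/s\}\,\zeta(S_j/s).$$
Attach the vector $0$ to $a_0$, and the vector $2\nu_j$ to $a_j$ and $b_j$.

Property (11) is clear for $a_0$. Where $a_j$ or $b_j$ is positive, we have $S_j<3s$ and $F_j>\delta$. By (7), $j\in J(p)$ for an end $p$ of the edge. By (8) and convexity, $\|(u-\nu_j)_+\|\le S_j+2\varepsilon\le5s$ at that point. This implies (11) for $2\nu_j$.

*Lower bound.* We claim that the squares of these functions sum to at least $1/16$ at every point. If $S_0\le2s$, then $a_0=1$. Otherwise, let $j_0$ be the first index with $S_j\le2s$, and $j_1$ the first with $S_j<s$. Then $\sum_{j_0\le j\le j_1}F_j>s$. If $F_{j_1}\ge s/2$, then $b_{j_1}\ge1/4$.

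In the remaining case, the indices $j_0\le j<j_1$ have $\chi_j=1$, and their $F_j$ sum to at least $s/2$. By (7) and Lemma 7(a), those with $F_j\le4\delta$ contribute at most $8N\delta+\delta\le s/4$. Each of the others has $a_j^2\ge F_j/(4s)$. The claim follows.

*Energy.* By (12), $\sum_j\int F_j(\chi_j')^2\le3\kappa/s$. Put
$$E_j=\int\chi_j^2\,(F_j')^2F_j^{-1}\,\mathbf 1_{F_j>\delta}.$$
We use the classical logarithmic Caccioppoli argument. The function $\chi_j^2(\log(F_j/\delta))_+$ vanishes on $U_j$, and $LF_j\le0$ elsewhere. Using it in (9) gives
$$E_j\le2\lambda\int\chi_j|\chi_j'||F_j'|\,\mathbf 1_{F_j>\delta}\le2\lambda E_j^{1/2}\Big(\int F_j(\chi_j')^2\Big)^{1/2}.$$
Hence $\sum_jE_j\le12\lambda^2\kappa/s$, and the product rule gives $\sum_{j\ge1}\int(a_j')^2\lesssim\lambda^2\kappa/s^2$. Also,
$$(a_0')^2\le\frac{(S_0')^2}{s^2},\qquad(b_j')^2\le\frac{2(F_j')^2}{s^2}+\frac{2F_j(S_j')^2\,\mathbf 1_{S_j<3s}}{s^3}.$$
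By Lemma 5(b) and (12), these functions contribute $O(\kappa/s^2)$.

Finally, divide each function by the square root of the sum of all the squares. By the lower bound, this multiplies the total energy by at most $16$. ∎

### D. Proof of Theorem 1

Let $s_l=2^{-l}$ for $0\le l\le l_0$, where $\varepsilon\le s_{l_0}<2\varepsilon$. At level $l\ge1$, use the family of Lemma 8 with $s=s_l$. At level $0$, use the single function $\psi=1$ with the vector $0$, which also satisfies (11). At each point, define $V_\alpha=\{v:u_v<\nu_v^\alpha\}$ and
$$\rho_\alpha=\sum_{v\in V_\alpha}|u_v'|,\qquad I_\alpha=\sum_{v\in V_\alpha}\frac{(u_v')^2}{u_v+\delta\nu_v^\alpha}.$$
With sums over the family at level $l$, put
$$X_l=\Big(\sum_\alpha\int\psi_\alpha^2\rho_\alpha^2\Big)^{1/2},\qquad Y_l=\sum_\alpha\int\psi_\alpha^2I_\alpha .$$
Note that $X_0=0$.

*Step 1: bounding $Y_l$ by $X_l$.* Define
$$\theta_{\alpha,v}=\log\frac{(1+\delta)\nu_v^\alpha}{(u_v\wedge\nu_v^\alpha)+\delta\nu_v^\alpha},$$
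with $\theta_{\alpha,v}=0$ if $\nu^\alpha_v=0$. This function takes values in $[0,2\lambda]$ and vanishes where $v\notin V_\alpha$. Apply (9) to $u_v$ and $\psi_\alpha^2\theta_{\alpha,v}$, and sum:
$$Y_l=2\sum_{\alpha,v}\int\psi_\alpha\psi_\alpha'\theta_{\alpha,v}u_v'-\sum_{\alpha,v,p}Lu_v(p)\,\psi_\alpha(p)^2\theta_{\alpha,v}(p).$$
By Lemma 5(a), $Lu_v\le k_v\mathbf e_v$. The entries of $Lu_v$ sum to zero, so its negative part has mass at most $k_v$. Cauchy–Schwarz and (10) now give
$$Y_l\lesssim\lambda^2X_l\sqrt\kappa/s_l+\lambda\kappa.\tag{13}$$

*Step 2: comparing levels.* Let $\alpha$ be at level $l$ and $\gamma$ at level $l-1$. Where $\psi_\gamma>0$, Cauchy–Schwarz and (11) give
$$\rho_\alpha\le\rho_\gamma+I_\alpha^{1/2}\Big(\sum_{v\notin V_\gamma}u_v+2N\delta\Big)^{1/2}\le\rho_\gamma+(21s_lI_\alpha)^{1/2}.$$
Minkowski's inequality with the weights $\psi_\alpha^2\psi_\gamma^2$ yields
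$$X_l\le X_{l-1}+(21s_lY_l)^{1/2}.$$
For $X=\max_lX_l$, this and (13) give $X\lesssim l_0(\lambda^2X\sqrt\kappa+\lambda\kappa)^{1/2}$. Therefore
$$X\lesssim l_0^2\lambda^2\sqrt\kappa.\tag{14}$$

*Step 3: a new gauge.* Using the family at level $l_0$, put
$$\tilde u=\sum_\alpha\psi_\alpha^2\,(u\wedge\nu^\alpha).$$
By (11), $\|u-\tilde u\|\le20\varepsilon$. Since $\sum_\alpha(\psi_\alpha^2)'=0$,
$$\tilde u'=\sum_\alpha\psi_\alpha^2(u\wedge\nu^\alpha)'-2\sum_\alpha\psi_\alpha\psi_\alpha'(u-\nu^\alpha)_+ .$$
So $\|\tilde u'\|\le\sum_\alpha\psi_\alpha^2\rho_\alpha+40\varepsilon\sum_\alpha\psi_\alpha|\psi_\alpha'|$. By Cauchy–Schwarz, (10) and (14),
$$\int\|\tilde u'\|^2\lesssim l_0^4\lambda^4\kappa .$$
The lengths $\|\tilde u(p)-\tilde u(q)\|/\varepsilon$ form a $41\varepsilon$-gauge for $u$, of cost at most $\varepsilon^{-2}\int\|\tilde u'\|^2$. Adding the gauge of Lemma 6(b) gives a $43\varepsilon$-gauge for $\mu$. Since $c$ and $k$ were arbitrary,
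$$\Lambda(43\varepsilon)\lesssim h^4\varepsilon^{-2}\log^8(hA/\varepsilon)\qquad(0<\varepsilon\le1/43).\tag{15}$$

*Step 4: removing $A$.* Multiply (15) by $(43\varepsilon)^3$ and take the supremum over $\varepsilon$. This gives
$$A\lesssim h^4\log^8(hA)\lesssim h^4(hA)^{1/6}.$$
As $A$ is finite, $A\lesssim h^5$. Substituting in (15), we obtain for every $\varepsilon\in(0,1]$
$$\Lambda(\varepsilon)\lesssim h^4\varepsilon^{-2}\log^8(h/\varepsilon).$$

*Step 5: the partition.* Let $\varepsilon\in(0,1]$. By (2) and the bound on $\Lambda(\varepsilon/2)$, the function $\pi$ has an $\varepsilon$-gauge $\ell^*$ with positive lengths and cost $O(h^4\varepsilon^{-2}\log^8(h/\varepsilon)B)$. Apply Lemma 1 to $\ell^*$ with $\Delta=1/2$, and split each part into its connected components. The splitting cuts no further edge, and the resulting sets are $\varepsilon$-opinion clusters. Moreover, $\Pr(e\text{ is cut})\lesssim\ell_e^*\log h$. This proves (4).

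By Cauchy–Schwarz, the expected cut weight is at most $\sqrt{c(\mathcal E)}$ times the square root of the right side of (4). This proves (5). ∎

### E. Proof of Theorem 2

**Part (i).** Return to the setting at the start of the Appendix, now with the partition of Lemma 7(b). Since $A\lesssim h^5$,
$$\lambda_1:=\log(1+N')\lesssim\log(h/\varepsilon).$$

For a scalar $\nu>0$, define the convex function $\phi_\nu$ on $[0,\infty)$ by $\phi_\nu(0)=0$ and
$$\frac{d\phi_\nu}{dt}=\log\frac{\min\{t,\nu\}+\nu/N'}{\nu+\nu/N'}\in[-\lambda_1,0].$$
Put $\phi_0=0$ and $\Phi_j(f)=\sum_v\phi_{\nu_{j,v}}(f_v)$. For an ordered pair of neighbours, let
$$D_j(p,q)=\Phi_j(H_j(q))-\Phi_j(H_j(p))-\langle\nabla\Phi_j(H_j(p)),H_j(q)-H_j(p)\rangle .$$
The second derivative of $\phi_\nu$ is $1/(t+\nu/N')$ on $(0,\nu)$. With $f=H_j(p)\wedge\nu_j$, each coordinate with $\nu_{j,v}>0$ therefore contributes at least
$$\frac{(f_v-H_{j,v}(q))_+^2}{2(f_v+\nu_{j,v}/N')}$$
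to $D_j(p,q)$. Since $\|f\|+\|\nu_j\|/N'\le2$, Cauchy–Schwarz gives
$$D_j(p,q)\ge\tfrac14\big\|\big((H_j(p)\wedge\nu_j)-H_j(q)\big)_+\big\|^2.\tag{16}$$

*An upper bound for the $D_j$.* Define
$$G_j=\lambda_1S_{j-1}/\varepsilon+\Phi_j(H_j),\qquad\Psi_j=(G_j)_+ .$$
Since $-\lambda_1\le\Phi_j(H_j)\le0$, we have $0\le\Psi_j\le\lambda_1/\varepsilon$. Also, $\Psi_j=0$ on $U_{j-1}$, and $G_j\ge0$ wherever $S_{j-1}\ge\varepsilon$.

Let $p\notin U_{j-1}$. Lemma 5(a) gives
$$LS_{j-1}(p)\le k_p,\qquad LH_j(p)\ge-k_pH_j(p),\qquad LF_j(p)\ge-k_pF_j(p).$$
If $G_j(p)\ge0$, then, since $-\lambda_1\le\nabla\Phi_j\le0$,
$$-L\Psi_j(p)\ge-LG_j(p)\ge\sum_qc_{pq}D_j(p,q)-\lambda_1k_p/\varepsilon-\lambda_1k_p .$$
If $G_j(p)<0$, then $\Psi_j(p)=0$ and $-L\Psi_j(p)\ge0$. In both cases,
$$\mathbf 1_{S_{j-1}(p)\ge\varepsilon}\sum_qc_{pq}D_j(p,q)\le-L\Psi_j(p)+2\lambda_1k_p/\varepsilon .$$
Multiply by $F_j(p)$, which vanishes on $U_{j-1}$, and sum over $p$. The symmetry of $L$ gives
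$$-F_j^TL\Psi_j=-\Psi_j^TLF_j\le\frac{\lambda_1}{\varepsilon}\sum_pk_pF_j(p).$$
Summing over $j$, we conclude that
$$\sum_j\ \sum_{p:\,S_{j-1}(p)\ge\varepsilon}F_j(p)\sum_qc_{pq}D_j(p,q)\le3\lambda_1\kappa/\varepsilon.\tag{17}$$

*The contribution of one tie.* Suppose $\|u(p)-u(q)\|>10\varepsilon$. Name the ends so that $\|(u(p)-u(q))_+\|>5\varepsilon$. Then $S_0(p)>5\varepsilon$.

Consider the indices with $S_{j-1}(p)\ge\varepsilon$ and $S_j(p)\le2\varepsilon$. Their intervals $[S_j(p),S_{j-1}(p)]$ cover $[\varepsilon,2\varepsilon]$. By (7), the values $F_j(p)$ of those that lie in $J(p)$ sum to at least $\varepsilon/2$. For each of the latter, (8) gives
$$\|u(p)-(H_j(p)\wedge\nu_j)\|\le4\varepsilon .$$
Since $H_j(q)\le u(q)$, (16) yields $D_j(p,q)\ge\varepsilon^2/4$. So the tie contributes at least $c_{pq}\varepsilon^3/8$ to (17), and all such ties have total weight at most $24\lambda_1\kappa/\varepsilon^4$.

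By Lemma 6(b), the ties across which $\mu-u$ changes by more than $2\varepsilon$ have total weight at most $2\kappa$. Choosing $k$ as in (2), we obtain
$$c(\mathcal E_{24\varepsilon})\lesssim\varepsilon^{-4}\log(h/\varepsilon)B\qquad(0<\varepsilon\le1/43).$$
For a given $\varepsilon\in(0,1]$, apply this with $\varepsilon/43$. This proves (i).

**Part (ii).** Let $n_0=\lfloor\log_2(h-1)\rfloor$. The graph is connected and has a $K_{h-1}$ minor. So $\mathcal V$ can be partitioned into connected, pairwise adjacent sets $\mathcal V_\omega$, indexed by the nodes $\omega\in\{-1,1\}^{n_0}$ of the hypercube.

For each hypercube edge, give weight $1$ to one tie between the corresponding sets. Give weight $1/\eta$ to the ties inside the sets, and weight $\eta$ to all other ties. In each set, choose one agent $p_\omega$ and give it stubbornness $1/(1+d_{p_\omega})$. All other agents are non-stubborn. Then $B\le2^{n_0}$, and $\mathbf x^*$ minimises
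$$\sum_{pq\in\mathcal E}c_{pq}(x_p-x_q)^2+\sum_\omega\big(x_{p_\omega}-x_{p_\omega}(0)\big)^2 .$$

Fix a coordinate $i$, and give the agents of $\mathcal V_\omega$ the initial opinion $\omega_i$. As $\eta\to0$, the vector $\mathbf x^*$ stays in $[-1,1]^n$ and the minimum stays bounded. So every limit point is constant on each set. Comparison with vectors that are constant on each set shows that its values $y_\omega$ minimise
$$\sum_{\omega\sim\omega'}(y_\omega-y_{\omega'})^2+\sum_\omega(y_\omega-\omega_i)^2,$$
where the first sum runs over the hypercube edges.

The function $\omega\mapsto\omega_i$ is an eigenvector of the hypercube Laplacian with eigenvalue $2$. So the unique minimiser is $y_\omega=\omega_i/3$. For small $\eta$, each chosen tie in direction $i$ therefore has gap greater than $1/2$. This holds for all $i$, and hence
$$c(\mathcal E_{1/2})\ge n_02^{n_0-1}\ge n_0B/2.\qquad∎$$
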